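# On the Classification of Linear Observed Systems on Manifolds with Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant filters rely on an innovation that depends on the estimation error and not on the trajectory. Known constructions start from a group or a connection chosen in advance. In this letter, we start from the system and determine when such a filter exists. We consider real-analytic, forward complete systems that satisfy the observability rank condition everywhere, with additive Gaussian measurement noise of fixed covariance and no process noise. Four properties are shown to be equivalent: a trajectory-independent filter exists for every input and sampling schedule; a rank test on Lie derivatives holds; the dynamics and the output are linear observed for some connection; and the system maps by a local diffeomorphism to a quotient of an explicit navigation form, made of an attitude, a linear subsystem and strapdown integrators. The connection can always be chosen with parallel torsion and curvature. For three outputs, the rotations are confined to one plane or the group is $\mathrm{SE}_l(3)$. For noise-free submersive outputs with no directly measured part, we also prove a local converse to the theory of linear observed systems on groups.

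## I. Introduction

The innovations of a Kalman filter for a linear system depend on the initial error and the noise, but not on the location of the state. The invariant extended Kalman filter retains this property for certain nonlinear systems on Lie groups [2], [3], provided that the group also preserves the law of the noise. The best known example is unbiased inertial navigation on $\mathrm{SE}_2(3)$. Barrau and Bonnabel [4] single out the discovery of a suitable group for a given system as the main question of the subject, and they supply one for the class of two-frame systems. This leaves the converse question of which other systems have the property, and how to recognize them.

Liu and Shen [1] pose the existence problem without a group. They define linear observed dynamics on a manifold with connection, work with parallel torsion, and give parallel curvature as a sufficient condition. Their definition does not involve the output, and the connection is part of the data. We add the output and treat the geometry as unknown. It turns out that the output determines a geometry, and that all the resulting systems can be written down.

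The closest earlier results are of two kinds. The first kind fixes the symmetry. This includes the classification on multi-frame groups [5], the equivariant filter [6], the characterization of autonomous errors in [7], and weak invariance [8]. The second kind recovers a group from the dynamics alone. Under a controllability-type rank condition, Jouan [9] characterizes linear systems on homogeneous spaces, and van Goor and Mahony [10] characterize systems with a synchronous model. In both cases the criterion is a complete, finite-dimensional system Lie algebra. That criterion says nothing about the innovation, and we assume no controllability. In statistics, Brillinger [11] studied the recognition of group invariance in a parametric model. Deriving motions from relations among mutual distances is an idea from the geometry of two-point functions [12] and from rigidity theory [13].

This letter makes three contributions.

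- For analytic, forward complete, observable systems with Gaussian measurement noise and no process noise, we classify those with trajectory-independent filters (Theorem 1). No group, retraction or observer architecture is assumed. The hypothesis is local in the state and the conclusion holds on the whole manifold.
- In the same setting, a rank test decides existence, and the symmetry algebra is the solution space of explicit linear equations. Parallel torsion and curvature become conclusions. As an application, position-aided navigation with an unknown inertial bias has no such filter for some inputs (Theorem 3).
- For noise-free submersive outputs, we allow arbitrary invertible processing of each measurement. If the system is observable and has no directly measured part, an analytic error that determines the innovations forces a local Lie group model (Theorem 2). With one output, the system is then locally linear or evolves on $\mathrm{SL}(2,\mathbb R)$.

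Section II fixes notation, Section III states the results, and Section IV applies them to navigation. Section V concludes. The proofs are collected in the appendix.

## II. Preliminaries

Consider the sampled system

$$\dot x=f_u(x),\qquad y_j=h(x(t_j))+\nu_j. \tag{1}$$

**Assumption 1.** The state space $M$ is a connected real-analytic manifold of dimension $n\ge1$. Each $f_u$ is analytic and forward complete. Inputs are piecewise constant, with values in an arbitrary set.

A *word* $w$ is a finite list of input values with nonnegative durations, and $vw$ denotes $v$ followed by $w$. The flow $\Phi_w:M\to M$ is an analytic local diffeomorphism. Put $h_w=h\circ\Phi_w$. An *experiment* is a list of words $w_1,\dots,w_J$, each an initial segment of the next. It specifies one input and $J$ sampling times. For the initial state $x$, its data are $y_j=h_{w_j}(x)+\nu_j$.

**Assumption 2.** The map $h:M\to\mathbb R^p$ is analytic, and its image lies in no affine hyperplane. The $\nu_j$ are independent with law $\mathcal N(0,I)$. At every point, $\bigcap_w\ker dh_w=0$.

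A fixed positive definite covariance reduces to $I$ by a linear change of output. The hyperplane condition only discards channels of pure noise. The last condition is the observability rank condition [14]. Indeed, by Taylor expansion in the durations, a tangent vector annihilates $\phi\circ\Phi_w$ for all $w$ if and only if it annihilates the analytic function $\phi$ and all its iterated Lie derivatives along the $f_u$. We use this fact on products of $M$ as well.

A vector field on a Lie group is *linear* if its flow consists of automorphisms. It is *group affine* if it is the sum of a linear field and a left-invariant field. Flows of group affine systems have the form $\chi\mapsto\alpha(\chi)\gamma$, with $\alpha$ an automorphism. Together with an output $\chi\cdot y_*$ given by a group action, such a system is a *linear observed system on a group* [3].

We write $\mathfrak e(N)$ for the Killing fields $y\mapsto Sy+b$ of $\mathbb R^N$, where $S$ is skew. A space of vector fields is *transitive* at $x$ if its values fill $T_xM$. The torsion and curvature of a connection are denoted by $\tau$ and $\mathcal R$.

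## III. Main Theory

We describe one class of systems in four ways: through filters, connections, a rank test and a normal form. We then state their equivalence, treat noise-free outputs, and discuss the hypotheses.

### A. Trajectory-Independent Filters

**Definition 1 (Trajectory Independence).** A *filter* for an experiment consists of:

1. a nonempty open set $U\subset M$ and a smooth error $e:U\times U\to\mathbb R^n$, with $e(\hat x,\hat x)=0$ and $\partial e(\hat x,x)/\partial x$ invertible;
2. for each initial estimate $\hat x\in U$, innovations $r_j=Z_j(\hat x;y_1,\dots,y_j)\in\mathbb R^p$, such that each map $(y_1,\dots,y_j)\mapsto(r_1,\dots,r_j)$ is Borel and injective.

The filter is **trajectory independent** if the law of $(r_1,\dots,r_J)$ depends on $\hat x$ and the true initial state $x\in U$ only through $e(\hat x,x)$.

The second item says that forming the innovation loses no data. This is true for extended, unscented, invariant and equivariant Kalman filters. The definition allows output injection and internal states of any dimension. It prescribes no error equation. Even $U$ and $e$ may be designed with the entire input known in advance.

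### B. Linear Observed Property with Outputs

Write $\Phi^t$ for the flow under a given input, and put $\hat x_t=\Phi^t(\hat x)$. A frame at $x$ is an isomorphism $\mathbb R^n\to T_xM$.

**Definition 2 (Linear Observed System).** System (1) is **linear observed for a connection** $\nabla$ if there are matrices $\Lambda_u$ and a map $H$, defined near $0\in\mathbb R^n$, with the following property. Near each point there is a smooth frame field $E_0(\hat x)$. For each input, it extends to frames $E_t$ along $\hat x_t$ such that

$$\Phi^t(\exp_{\hat x}E_0e)=\exp_{\hat x_t}(E_tF_te),\qquad \dot F_t=\Lambda_{u_t}F_t,\quad F_0=I, \tag{2}$$

$$h(\exp_{\hat x_t}E_te)=h(\hat x_t)+O_tH(e), \tag{3}$$

for some orthogonal matrices $O_t$ independent of $e$. Both identities hold for small $e$, locally uniformly in $\hat x$ and $t$.

Equation (2) is the exact linearization of [1], in frames carried along the estimate. Equation (3) is its counterpart for the output.

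### C. A Rank Test

Drive $k$ copies of (1) by the same input, and observe only the squared distances between their noise-free outputs. Put

$$\delta_w(x,x')=\|h_w(x)-h_w(x')\|^2 .$$

Let $\Delta_k(X)$ be the common kernel of all $d\delta_w(x_a,x_b)$ at $X=(x_1,\dots,x_k)$. Equivalently, it is the kernel of the observability matrix of these $k$ copies. The rows of that matrix are the differentials of the functions $\|h(x_a)-h(x_b)\|^2$ and of their iterated Lie derivatives.

**Definition 3 (Rank Test).** System (1) **passes the rank test** if, for $k=2n^2+1$, deleting the $n$ columns of the first copy does not lower the generic rank of this matrix.

Equivalently, $\Delta_k(X)$ projects onto $T_{x_1}M$ for all $X$ in some nonempty open set. Thus the mutual distances reveal nothing locally about the state of a single copy. Lie derivatives of order less than $kn$ suffice, because the generic rank grows strictly with the order until it stabilizes.

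The *symmetry algebra* $\mathfrak p$ is the Lie algebra of analytic vector fields $\xi$ on $M$ such that

$$d\delta_w\big(\xi(x),\xi(x')\big)=0\qquad\text{for all }w,\ x,\ x'. \tag{4}$$

These equations are linear and contain no derivatives of $\xi$.

### D. The Navigation Form

Let $K$ be a compact connected semisimple group, possibly trivial. Let $\rho$ and $\sigma$ be orthogonal representations of $K\times\mathbb R^m$ on a Euclidean space $W$ and on $\mathbb R^p$. Their differentials are denoted by the same letters.

**Definition 4 (Navigation Form).** A system with state $(z,R,s)\in W\times K\times\mathbb R^m$ is in **navigation form** if

$$\begin{aligned}
\dot R&=a_uR+Rb_u,\\
\dot s&=B_us+\beta_u,\\
\dot z&=\big(A_u+\rho(a_u)\big)z+g_u+\rho(R,s)c_u,\\
y&=y_0+Cz+Ds+\sigma(R,s)d.
\end{aligned} \tag{5}$$

Here $a_u,b_u$ lie in the Lie algebra $\mathfrak k$ of $K$, and $\beta_u,g_u,c_u,y_0,d$ are vectors. The linear maps satisfy

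$$A_u\rho=\rho A_u,\qquad C\rho=\sigma C,\qquad \sigma D=D,\qquad \rho(1,B_us)=I\ \text{ for all }s. \tag{6}$$

The state space is the group $P=W\rtimes(K\times\mathbb R^m)$, with product

$$(z,R,s)(z',R',s')=(z+\rho(R,s)z',\,RR',\,s+s').$$

One may read $R$ as an attitude and $z$ as a list of velocities and positions, forced by $g_u$ in the fixed frame and by $c_u$ in the body frame. The vector $s$ contains linear states and angles. The last condition in (6) says that an angle which rotates $z$ must have a known rate.

### E. Classification of Linear Observed Systems

**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent.*

*(a) Every experiment admits a trajectory-independent filter.*

*(b) The system passes the rank test.*

*(c) The system is linear observed for some connection on $M$.*

*(d) There is a navigation form on a group $P$, whose dynamics and output descend to $P/Q$ for a closed subgroup $Q$, and a local diffeomorphism $\Psi:M\to P/Q$ carrying the dynamics and output of (1) to them.*

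*When these hold, the data can be chosen so that:*

1. *the Lie algebra of $P$ is $\mathfrak p$;*
2. *$\Psi(x)=\Psi(x')$ if and only if $h_w(x)=h_w(x')$ for all $w$;*
3. *$\sigma$ is injective on $\mathfrak k$, and each irreducible summand of $\rho$ is nontrivial and occurs in $\sigma$;*
4. *the flows preserve $\nabla$, and $\nabla\tau=0$, $\nabla\mathcal R=0$.*

In particular, if distinct states are distinguishable, $M$ is an open subset of $P/Q$. A statistical property of the innovations therefore implies exact linearization. It also implies preintegration, since the flow is $\chi Q\mapsto\alpha_w(\chi)\gamma_wQ$ with $\alpha_w,\gamma_w$ computed from the input alone.

Item 3 bounds the attitude group by the number of outputs, however large the state is.

**Corollary 1.** *Suppose that the conditions of Theorem 1 hold and $p\le3$. Then the navigation form can be chosen of one of two types.*

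1. *$K$ is trivial, and the rotations $\sigma(s)$ act in at most one plane. If $p=1$, the form is a linear system.*
2. *$p=3$ and $P=\mathrm{SE}_l(3)$ for some $l\ge0$. With $R\in\mathrm{SO}(3)$ and $Z\in\mathbb R^{3\times l}$, the form is*

$$\dot R=a_u^\times R+Rb_u^\times,\qquad \dot Z=a_u^\times Z+ZA_u+G_u+R\Gamma_u,\qquad y=y_0+Zc+Rd. \tag{7}$$

### F. Outputs without Noise

Gaussian noise restricts the symmetries of the output to rigid motions. We now remove the noise, which admits, for example, projective symmetries. In place of Assumption 2, let $h:M\to M'$ be an analytic submersion to any analytic manifold. Fix $x_0\in M$ and put $V_w=\ker dh_w(x_0)$.

**Assumption 3.** $\bigcap_wV_w=0$ and $\sum_wV_w=T_{x_0}M$.

The first condition is observability. The second says that there is *no directly measured part*: no nonzero covector lies in the row space of every $dh_w(x_0)$.

**Theorem 2.** *Let Assumptions 1 and 3 hold, with $h$ an analytic submersion. Let $e$ be an analytic error as in Definition 1, on a neighborhood $U$ of $x_0$. Suppose that for each word $w$ there are a map $H_w$ and injective maps $Z_{w,\hat x}$ on $h_w(U)$ such that*

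$$Z_{w,\hat x}(h_w(x))=H_w(e(\hat x,x))\qquad(\hat x,x\in U). \tag{8}$$

*Then a finite-dimensional Lie group acts locally near $x_0$ and near $h(x_0)$, with the following properties. Near the identity, $\chi\mapsto\chi\cdot x_0$ is a submersion, each $f_u$ is the image of a group affine field, and $h(\chi\cdot x_0)=\chi\cdot h(x_0)$.*

Thus the system is locally a quotient of a linear observed system on a group.

**Corollary 2.** *If also $\dim M'=1$, then in suitable local state and output coordinates the system is either*

$$\dot x=A_ux+g_u,\qquad y=Cx,$$

*or the three-dimensional system*

$$\dot\chi=a_u\chi+\chi b_u,\qquad y=\chi_{12}/\chi_{22},\qquad\chi\in\mathrm{SL}(2,\mathbb R).$$

### G. Discussions

*Angles with unknown rates occur.* The frequency tracker $\dot s_1=s_2$, $\dot s_2=0$, $y=(\cos s_1,\sin s_1)$ is in navigation form with $W=0$. Its rotation rate is a state, which the natural frame dynamics of [4] do not allow.

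*State-independent Jacobians are strictly weaker than (a).* Let $\mu$ be an analytic unit-speed plane curve of nonconstant curvature, and consider $\dot z=\mu(\theta)$, $\dot\theta=0$, $y=z$. Express the errors in $z$ and $y$ in the Frenet frame at $\hat\theta$. The Jacobians and the noise covariance are then constant. However, the coefficient of $t^2$ in $\delta_w$ is $\|\mu(\theta)-\mu(\theta')\|^2$. By the simplex argument in Lemma 2 below, a transitive $\mathfrak p$ would make an arc of $\mu$ tangent to a nonzero Killing field. That arc would have constant curvature, so (a) fails. We do not classify this larger class.

*The second half of Assumption 3 cannot be dropped.* If $h$ is the identity, (8) holds for any dynamics with $Z_{w,\hat x}(y)=e(\hat x,\Phi_w^{-1}y)$. The conclusion of Theorem 2, in contrast, forces the $f_u$ to generate a finite-dimensional Lie algebra.

*Process noise is absent, as in [1].* The necessity statements apply to a noisy design only if it remains trajectory independent when the process noise is set to zero.

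## IV. Examples from Navigation

The attitude indicator of [1] is $\dot{\mathbf q}=-\boldsymbol\omega^\times\mathbf q$, $y=\mathbf q$ on $S^2$. It is the case $l=0$ of (7), with $\mathbf q=Rd$ and $Q=\mathrm{SO}(2)$. This shows the role of the quotient in Theorem 1.

Position-aided inertial navigation with constant biases is

$$\dot R=R(\boldsymbol\omega-\mathbf b_\omega)^\times,\qquad \dot{\mathbf v}=R(\mathbf a-\mathbf b_a)+\mathbf g,\qquad \dot{\mathbf p}=\mathbf v,\qquad y=\mathbf p, \tag{9}$$

with input $(\boldsymbol\omega,\mathbf a)\in\mathbb R^6$. If the biases are known, this is (7) with $Z=[\mathbf v\ \ \mathbf p]$. Unknown biases are known to break the group affine property for the usual group laws [4]. The obstruction does not depend on that choice.

**Theorem 3.** *If one or both biases belong to the state, then (9), with standard Gaussian measurement noise, satisfies Assumptions 1 and 2 but none of the conditions of Theorem 1.*

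## V. Conclusions

For analytic, forward complete, observable systems with Gaussian measurement noise and no process noise, trajectory-independent filtering is possible exactly for systems modeled on a quotient of the navigation form. A rank test recognizes them, and the output distances determine a group and a connection with parallel torsion and curvature. Without noise, a local group model is still forced for submersive outputs under Assumption 3. An explicit list of the noise-free models with several outputs remains to be found.

## Appendix

Parts A to D prove (a)⇒(b), then (b)⇒(d) and (b)⇒(c) together with items 1–4. Part E proves (c)⇒(a) and (d)⇒(a).

### A. Proof of Theorem 1: From Filters to the Rank Test

Take a trajectory-independent filter for an experiment $\mathcal E=(w_1,\dots,w_J)$. The Hellinger affinity $\int\sqrt{d\mu\,d\mu'}$ of two laws is unchanged by a Borel injection. Hence, for fixed $\hat x$, the laws of $(r_1,\dots,r_j)$ under the states $x$ and $x'$ have affinity

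$$\exp\Big(-\tfrac18\sum_{i\le j}\delta_{w_i}(x,x')\Big).$$

Comparing consecutive $j$ shows that each $\delta_{w_j}(x,x')$ depends only on the pair $e(\hat x,x)$, $e(\hat x,x')$.

Now take $\hat x=x_1$. For $w\in\mathcal E$, the functions $\delta_w(x_a,x_b)$ on $U^k$ are constant on the level sets of

$$X\mapsto\big(e(x_1,x_2),\dots,e(x_1,x_k)\big).$$

These level sets are locally graphs over $x_1$. Therefore the common kernel $\Delta^{\mathcal E}(X)$ of the differentials of these functions projects onto $T_{x_1}M$.

Choose $\mathcal E$ so that the generic rank of these differentials is maximal among all experiments, and let $v$ be its last word. By analyticity, this rank is attained on a nonempty open subset of $U^k$. Fix $X$ in that subset. For any word $w$, appending $vw$ to $\mathcal E$ gives another experiment, so it cannot increase the rank at $X$. Thus all $d\delta_{vw}(x_a,x_b)$ vanish on $\Delta^{\mathcal E}(X)$.

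Since $\delta_{vw}=\delta_w\circ(\Phi_v\times\Phi_v)$, the differential of $\Phi_v$, acting on every copy, sends $\Delta^{\mathcal E}(X)$ into $\Delta_k(\Phi_vX)$. As $\Phi_v$ is a local diffeomorphism, $\Delta_k$ projects onto the first factor on a nonempty open set. This is (b). ∎

### B. Proof of Theorem 1: From the Rank Test to a Group

Assume (b) throughout Parts B to D.

**Lemma 1.** *On some connected open set $U$, the analytic vector fields satisfying (4) on $U\times U$ are transitive.*

*Proof.* Work in a coordinate ball. "Generic" means outside the zero set of a nonzero analytic function. Let $d_l$ be the generic dimension of $\Delta_l$.

Forgetting points maps $\Delta_k$ into $\Delta_l$ for $l\le k$. By (b) and permutation symmetry, $\Delta_l$ therefore projects generically onto each factor. In particular, $d_l\ge n$.

At a fixed $x$, the covectors $\partial_x\delta_w(x',x)$ span $T_x^*M$ as $w$ and $x'$ vary. Indeed, suppose that

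$$\langle h_w(x)-h_w(x'),\,dh_w(x)v\rangle=0\quad\text{for all }w,\ x'.$$

Differentiating in $x'$ along $v$ at $x'=x$ gives $dh_w(x)v=0$ for all $w$, so $v=0$. By analyticity, there are words $w_1,\dots,w_n$ for which

$$\partial_x\delta_{w_a}(x_a,x),\qquad a=1,\dots,n, \tag{10}$$

is generically a basis. For $l\ge n$, the map $\Delta_{l+1}\to\Delta_l$ that forgets the last point is then generically injective. Hence

$$n^2\ge d_n\ge d_{n+1}\ge\dots\ge d_k\ge n .$$

Since $k-n\ge2(n^2-n+1)$, some three consecutive terms $d_l,d_{l+1},d_{l+2}$ are equal. For generic $(X,x,x')\in M^{l+2}$, the forgetful maps from $\Delta_{l+1}(X,x)$, $\Delta_{l+1}(X,x')$ and $\Delta_{l+2}(X,x,x')$ to $\Delta_l(X)$ are therefore bijective.

Fix $X$ for which generic $(X,x,x')$ exist, and a connected open set $U$ on which $(X,x)$ is generic. Each $\eta\in\Delta_l(X)$ has a unique extension $(\eta,\xi_\eta(x))\in\Delta_{l+1}(X,x)$. By (10), $\xi_\eta$ is analytic on $U$. Its values fill $T_xM$ as $\eta$ varies, because $\Delta_{l+1}$ projects onto its last factor.

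For a dense set of $(x,x')\in U\times U$, the vector $\eta$ also extends to $\Delta_{l+2}(X,x,x')$. By uniqueness, this extension is $(\eta,\xi_\eta(x),\xi_\eta(x'))$. Thus (4) holds on a dense set, and by continuity on $U\times U$. ∎

**Lemma 2.**

1. *For $\xi\in\mathfrak p$ and each word $w$, there is a unique $\pi_w(\xi)\in\mathfrak e(p)$ with $dh_w\,\xi=\pi_w(\xi)\circ h_w$. Each $\pi_w$ is a homomorphism.*
2. *The algebra $\mathfrak p$ is transitive at every point, and finitely many $\pi_w$ embed it in some $\mathfrak e(N)$.*
3. *We have $[f_u,\mathfrak p]\subset\mathfrak p$. There are automorphisms $\alpha_w$ of $\mathfrak p$ with $\alpha_{vw}=\alpha_w\alpha_v$ and $\pi_w=\pi\alpha_w$, where $\pi$ corresponds to the empty word.*

*Proof.* Let $\xi$ satisfy (4) on an open set $U$. By analyticity and Assumption 2, $h_w(U)$ contains the vertices of a $p$-simplex. Choose preimages of these vertices in $U$. The velocities $dh_w\xi$ there preserve the edge lengths to first order, so their affine interpolant is a Killing field $\kappa_w$.

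At any $x\in U$, (4) shows that $dh_w\xi(x)-\kappa_w(h_w(x))$ is orthogonal to the vectors from $h_w(x)$ to the vertices. These vectors span $\mathbb R^p$. Hence

$$dh_w\,\xi=\kappa_w\circ h_w\quad\text{for all }w. \tag{11}$$

The field $\kappa_w$ is unique, and brackets of related fields are related. This proves item 1.

Next regard (11) as a linear system for $\xi(x)$ at an arbitrary $x\in M$. Its coefficient matrix has rank $n$. Its augmented rows are analytic sections of $T^*M\oplus\mathbb R$. Any $n+1$ of them are dependent on $U$, and hence on $M$. So the system has a unique solution everywhere, which is analytic by Cramer's rule. Thus the fields of Lemma 1 extend to elements of $\mathfrak p$, and $\mathfrak p$ is transitive on a dense set.

Near any given $x$, finitely many $h_w$ form an immersion into some $\mathbb R^N$. The corresponding $\pi_w$ determine $\xi$ near $x$, and hence everywhere. They therefore embed $\mathfrak p$ in $\mathfrak e(N)$. Moreover, $\mathfrak p$ consists of Killing fields for the metric induced by this immersion.

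Suppose that $\mathfrak p$ is not transitive at $x$. A small piece of its orbit through $x$ then has positive codimension, and the unit-speed geodesics normal to that piece cover a neighborhood of $x$. The inner product of a Killing field with the velocity of a geodesic is constant, so $\mathfrak p$ stays orthogonal to these geodesics. It is then transitive nowhere in that neighborhood, which contradicts density. This proves item 2.

Finally, (4) says that $(\xi,\xi)$ annihilates $\|h(x)-h(x')\|^2$ and all its iterated Lie derivatives along the fields $(f_u,f_u)$. This family of functions is stable under those fields, so $[f_u,\xi]$ also satisfies (4). For a constant input of duration $t$, set

$$\alpha_u^t=\exp(-t\,\mathrm{ad}f_u)|_{\mathfrak p}.$$

The pullback of $\alpha_u^t\xi$ by the flow has zero derivative in $t$, so it equals $\xi$. Composing these automorphisms gives $d\Phi_w\,\xi=(\alpha_w\xi)\circ\Phi_w$, which proves item 3. ∎

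Let $P$ be the simply connected group whose algebra of right-invariant fields is $\mathfrak p$. Then $\pi$ integrates to a left action of $P$ on $\mathbb R^p$ by rigid motions, and each $\alpha_w$ integrates to an automorphism of $P$. Fix $x_0\in M$.

**Lemma 3.** *There are a closed subgroup $Q\subset P$ and a local diffeomorphism $\Psi:M\to P/Q$ satisfying item 2 of Theorem 1. The map $\Psi$ carries (1) to the quotient of a group affine system on $P$ with output $\chi\cdot h(x_0)$.*

*Proof.* Let $P$ act on families $\mathbf y=(\mathbf y_w)_w$ of points of $\mathbb R^p$ by

$$(\chi\cdot\mathbf y)_w=\alpha_w(\chi)\cdot\mathbf y_w. \tag{12}$$

Put $Y(x)=(h_w(x))_w$, and let $Q$ be the stabilizer of $Y(x_0)$. It is an intersection of closed subgroups, so it is closed.

Along an integral curve $x(t)$ of $\xi\in\mathfrak p$, Lemma 2 gives $Y(x(t))=\exp(t\xi)\cdot Y(x(0))$. Since $\mathfrak p$ is transitive and $M$ is connected, $Y(M)$ lies in the orbit of $Y(x_0)$. Define $\Psi(x)=\chi Q$ when $Y(x)=\chi\cdot Y(x_0)$.

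The map $\Psi$ intertwines the flows of $\mathfrak p$, so it is an analytic submersion. All $h_w$ factor smoothly through it, so it is also an immersion. Its fibers are those of $Y$. The empty word gives $h(x)=\chi\cdot h(x_0)$.

For the dynamics, define the shift $(S_v\mathbf y)_w=\mathbf y_{vw}$. Then

$$Y\circ\Phi_v=S_v\circ Y,\qquad S_v(\chi\cdot\mathbf y)=\alpha_v(\chi)\cdot S_v\mathbf y.$$

For a constant input $u$, lift $t\mapsto\Psi(\Phi^t(x_0))$ to a smooth curve $\gamma(t)$ in $P$ with $\gamma(0)=1$. The two identities show that the shift acts on the whole orbit by $\chi Q\mapsto\alpha_u^t(\chi)\gamma(t)Q$. They also show that $\Psi$ intertwines this map with $\Phi^t$. The required group affine field is therefore

$$\frac d{dt}\Big|_{t=0}\alpha_u^t(\chi)\gamma(t).\qquad∎$$

### C. Proof of Theorem 1: The Navigation Form

In this part we reverse the sign of the vector field bracket, so that $[(S,b),(S',b')]=([S,S'],Sb'-S'b)$. A Lie algebra is called *compact* if it has an invariant inner product. It is then the direct sum of a compact semisimple algebra and its center.

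We use the following form of Whitehead's lemma.

**(W)** Let a compact algebra act by skew maps $\rho(\xi)$, with no nonzero vector annihilated by all of them. Then every linear map $b$ with $b([\xi,\eta])=\rho(\xi)b(\eta)-\rho(\eta)b(\xi)$ has the form $b(\xi)=\rho(\xi)v$.

Indeed, for an orthonormal basis $\epsilon_i$, the operator $\Omega=\sum\rho(\epsilon_i)^2$ is negative definite and commutes with $\rho$. One can take $v=\Omega^{-1}\sum\rho(\epsilon_i)b(\epsilon_i)$. We call such maps $b$ cocycles.

*Step 1: the algebra.* Embed $\mathfrak p$ in $\mathfrak e(N)$, and write its elements as $(S(\xi),b(\xi))$. Split $\mathbb R^N=N_0\oplus N_1$ orthogonally, where $N_0$ is the common kernel of $S(\mathfrak p)$. The translations in $\mathfrak p$ form an invariant subspace $T$, so $T=(T\cap N_0)\oplus W$ with $W=T\cap N_1$.

The $N_1$-component $b_1$ of $b$ induces a cocycle from the compact algebra $S(\mathfrak p)$ to $N_1/W$. By (W), a change of origin makes $b_1(\mathfrak p)\subset W$. Then $\mathfrak c=\ker b_1$ is a subalgebra complementary to $W$. It embeds in $\mathfrak{so}(N_1)\oplus N_0$, so it is compact. Consequently

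$$\mathfrak p=W\rtimes\mathfrak c,\qquad\mathfrak c=\mathfrak k\oplus\mathbb R^m,\qquad P=W\rtimes(K\times\mathbb R^m),$$

with $K$ compact semisimple. The action $\rho$ on $W$ is orthogonal and has no nonzero fixed vector. The radical of $\mathfrak p$ is $W\oplus\mathbb R^m$, and hence

$$W=[\mathfrak p,\operatorname{rad}\mathfrak p]. \tag{13}$$

*Step 2: the dynamics.* By (13), every derivation of $\mathfrak p$ preserves $W$. On $\mathfrak p/W=\mathfrak k\oplus\mathbb R^m$, it induces an inner derivation of $\mathfrak k$ and an endomorphism $B$ of $\mathbb R^m$. Subtract that inner derivation. The component from $\mathfrak c$ to $W$ is a cocycle, so by (W) it is removed by an inner derivation from $W$.

What remains is zero on $\mathfrak k$, equal to $B$ on $\mathbb R^m$, and equal to some $A$ on $W$. Extending $B$ by zero on $\mathfrak k$, we have

$$[A,\rho(\xi)]=\rho(B\xi)\qquad(\xi\in\mathfrak c).$$

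Since $B\xi$ is central in $\mathfrak c$, it follows that $(\mathrm{ad}\,\rho(\xi))^2A=0$. The operator $\mathrm{ad}\,\rho(\xi)$ is skew on $\mathrm{End}(W)$. Therefore $[A,\rho(\xi)]=0$ and $\rho(B\xi)=0$.

Every group affine field on $P$ is thus the sum of three fields:

- the linear field $(Az,0,Bs)$;
- a right-invariant field $(g+\rho(a)z,\,aR,\,0)$;
- a left-invariant field $(\rho(R,s)c,\,Rb,\,\beta)$.

This gives the dynamics in (5), with the first and last conditions of (6).

*Step 3: the output.* Let $\sigma$ be the linear part of $\pi$. Its image is a compact algebra, whose radical is central. Hence $\sigma(W)=0$ by (13). Thus $W$ acts by translations $Cz$, and $C\rho=\sigma C$.

Apply (W) to the translation part of $\pi|_{\mathfrak c}$, on the orthogonal complement of the fixed space of $\sigma$. After moving the origin to a point $y_0$, that translation part takes values in the fixed space. It then vanishes on $[\mathfrak c,\mathfrak c]=\mathfrak k$, so it is a linear map $D$ on $\mathbb R^m$. The group action is

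$$(z,R,s)\cdot y=y_0+Cz+Ds+\sigma(R,s)(y-y_0), \tag{14}$$

with $\sigma(R,s)D=D$. Taking $d=h(x_0)-y_0$ proves (d), with items 1 and 2.

*Step 4: item 3.* A subspace of $\ker\pi$ that is stable under all derivations lies in every $\ker\pi_w$. It is therefore zero by Lemma 2.

Suppose that $\sigma$ vanishes on a simple ideal $\mathfrak k_i$ of $\mathfrak k$. Then $\pi$ vanishes on $\mathfrak k_i$, and hence on the ideal $\mathfrak k_i\oplus[\mathfrak k_i,W]$. By Step 2, that ideal is stable under all derivations, which is a contradiction.

Likewise, each isotypic component of $W$ is stable under all derivations. If its type did not occur in $\sigma$, then $C$ would vanish on it, which is again a contradiction. ∎

### D. Proof of Theorem 1: The Connection

The Lie algebra of $Q$ is $\mathfrak q=\{\xi\in\mathfrak p:\xi(x_0)=0\}$. The image of $\xi\in\mathfrak q$ in $\mathfrak e(N)$ vanishes at a point, so $\mathrm{ad}\,\xi$ is skew for a suitable inner product. Hence $\operatorname{tr}(\mathrm{ad}\,\xi)^2\le0$ on $\mathfrak p$, with equality only if $\xi$ is central. A central field vanishing at $x_0$ is zero, by transitivity.

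The Killing form of $\mathfrak p$ is thus negative definite on $\mathfrak q$. Its orthogonal complement $\mathfrak m$ satisfies $\mathfrak p=\mathfrak q\oplus\mathfrak m$. It is stable under every automorphism preserving $\mathfrak q$, and in particular under $\mathrm{Ad}(Q)$.

For such a decomposition, Nomizu's canonical connection on $P/Q$ is $P$-invariant, has parallel torsion and curvature, and has the geodesics $t\mapsto\chi\exp(te)Q$ with $e\in\mathfrak m$ [15, Ch. X, §2]. Let $\nabla$ be its pullback by $\Psi$.

Write the flow on $P$ as $\bar\Phi_w(\chi)=\alpha_w(\chi)\gamma_w$. Since this flow descends to $P/Q$, the automorphism $\chi\mapsto\gamma_w^{-1}\alpha_w(\chi)\gamma_w$ maps $Q$ into $Q$. Its differential $F_w$ therefore preserves $\mathfrak q$ and $\mathfrak m$. The flow is this automorphism followed by a left translation, so it preserves the canonical connection. Moreover,

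$$\bar\Phi_w(\chi\exp e)=\bar\Phi_w(\chi)\exp(F_we),\qquad F_{vw}=F_wF_v. \tag{15}$$

For a constant input, let $\Lambda_u$ be the generator of $F_w|_{\mathfrak m}$.

Identify $\mathfrak m$ with $\mathbb R^n$. Lift $\Psi(\hat x)$ to $\hat\chi_0\in P$ by a smooth local section, and let $\hat\chi_t$ follow the flow on $P$. Define $E_t$ by

$$d\Psi(E_te)=\frac d{d\lambda}\Big|_{\lambda=0}\hat\chi_t\exp(\lambda e)Q.$$

Then (15) gives (2). Equation (3) holds with $H(e)=\exp(e)\cdot h(x_0)-h(x_0)$, and with $O_t$ the linear part of the action of $\hat\chi_t$. This proves (c) and item 4. ∎

### E. Proof of Theorem 1: Construction of Filters

Assume (c), and fix an experiment. On a sufficiently small $U$, put

$$e(\hat x,x)=E_0(\hat x)^{-1}\exp_{\hat x}^{-1}(x),\qquad r_j=O_{t_j}^\top\big(y_j-h(\hat x_{t_j})\big).$$

Then $r_j=H(F_{t_j}e)+O_{t_j}^\top\nu_j$, and the joint law of these innovations depends only on $e$. This proves (a).

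Assume (d). By (6), the dynamics (5) are group affine and (14) is an action by rigid motions. The output is $\chi\cdot y_*$ with $y_*=y_0+d$. Lift $\Psi(\hat x)$ to $\hat\chi_0$ by a smooth local section. Let $e(\hat x,x)$ be the coordinates of $\hat\chi_0^{-1}\Psi(x)$ in a chart centered at the identity coset.

Use the invariant filter of [2], [3], with any gains $L_j$ fixed in advance. Between samples, $\hat\chi$ follows (5). At a sample, set

$$r_j=\hat\chi^{-1}\cdot y_j-y_*,\qquad \hat\chi^+=\hat\chi\exp(L_jr_j).$$

The data can be recovered recursively from the innovations.

Lift the true initial state so that $\eta=\hat\chi^{-1}\chi$ initially depends only on $e$. Propagation along a word $w$ sends $\eta$ to $\gamma_w^{-1}\alpha_w(\eta)\gamma_w$. At a sample,

$$r_j=\eta\cdot y_*-y_*+\tilde\nu_j,\qquad\eta^+=\exp(-L_jr_j)\eta .$$

Here $\tilde\nu_j$ is $\nu_j$ multiplied by an orthogonal matrix determined by the past. The $\tilde\nu_j$ are therefore independent standard Gaussian vectors, and (a) follows. ∎

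### F. Proof of Corollary 1

By item 3, $\mathfrak k$ is a semisimple subalgebra of $\mathfrak{so}(p)$. Thus either $\mathfrak k=0$, or $p=3$ and $\mathfrak k=\mathfrak{so}(3)$.

In the first case, $\sigma(\mathbb R^m)$ is an abelian subalgebra of $\mathfrak{so}(p)$, of dimension at most one. For $p=1$, the representation $\sigma$ is trivial, so item 3 gives $W=0$.

In the second case, $\sigma$ is the standard representation of $\mathfrak k$. It has no nonzero fixed vector and commutes with no nonzero skew map. Hence $D=0$, and $\mathbb R^m$ acts trivially on $\mathbb R^3$. By item 3, $W=\mathbb R^{3\times l}$, with trivial action of $\mathbb R^m$. So $\mathbb R^m$ is the center of $\mathfrak p$ and lies in $\ker\pi$. Step 4 of Part C gives $m=0$.

The center $\{\pm1\}\subset\mathrm{SU}(2)$ of $P$ is preserved by every $\alpha_w$ and acts trivially on the output. It therefore lies in $Q$, and we may replace $K$ by $\mathrm{SO}(3)$. The equivariant maps $W\to W$ and $W\to\mathbb R^3$ are right multiplications, which gives (7). ∎

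### G. Proof of Theorem 2 and Its Corollary

We use the classical finite-type criterion [16], [17]. Let $\mathcal A\subset\mathrm{End}(V)$ be a subspace whose complexification contains no map of rank one. Then, in all sufficiently large degrees, zero is the only homogeneous polynomial map $V\to V$ whose differential takes all its values in $\mathcal A$.

*Proof of Theorem 2.* Now let $\mathfrak p$ be the Lie algebra of analytic germs of vector fields at $x_0$ that preserve every distribution $\ker dh_w$.

*Transitivity.* For $\hat x$ near $x_0$, define a local diffeomorphism $\varphi_{\hat x}$ by $e(\hat x,\varphi_{\hat x}(x))=e(x_0,x)$. Then $\varphi_{x_0}$ is the identity and $\varphi_{\hat x}(x_0)=\hat x$. By (8) and injectivity,

$$h_w(x)=h_w(x')\iff h_w(\varphi_{\hat x}(x))=h_w(\varphi_{\hat x}(x')).$$

Differentiating $\varphi_{\hat x}$ in $\hat x$ at $x_0$ gives $n$ elements of $\mathfrak p$ that span $V=T_{x_0}M$.

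*Invariance.* By analyticity, $\xi\in\mathfrak p$ preserves all the distributions on any connected domain of a representative. Let $v$ be a short constant input. Since $\xi$ preserves $\ker dh_{vw}$, its push-forward by $\Phi_v$ preserves $\ker dh_w$. Differentiating in the duration of $v$ gives $[f_u,\xi]\in\mathfrak p$.

*Finite dimension.* Put $\mathcal A=\{A:AV_w\subset V_w\text{ for all }w\}$. Suppose that its complexification contains $v\otimes\lambda\ne0$. For each $w$, either $v\in V_w^{\mathbb C}$ or $\lambda|_{V_w}=0$.

By Assumption 3, the first alternative fails for some word $w'$, and the second fails for some word $w''$. Scale their durations by $t',t''\in[0,1]$ and concatenate them. The resulting subspace $V_w$ depends analytically on $(t',t'')$, because $h_w$ is a submersion. Each alternative fails at one corner of the square, and hence on an open dense subset. Both therefore fail for the same word, which is a contradiction.

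If a nonzero $\xi\in\mathfrak p$ vanishes at $x_0$, its leading Taylor term is a well-defined homogeneous polynomial map $V\to V$. In coordinates making $h_w$ a linear projection, $dh_w\xi$ depends only on $h_w$. The differential of the leading term thus preserves $V_w$. This holds for every $w$, so the criterion bounds the order of vanishing of $\xi$. Hence $\mathfrak p$ is finite dimensional.

*The group.* The algebra $\mathfrak p$ integrates to a transitive local action of a simply connected group $P$. Its fields preserve the fibers of $h$, so the action descends locally to $M'$.

Write $f_u=\eta_u+f_u^0$, with $\eta_u\in\mathfrak p$ and $f_u^0(x_0)=0$. The flow of $f_u^0$ fixes $x_0$ and normalizes $\mathfrak p$. It therefore sends $\chi\cdot x_0$ to $\alpha^t(\chi)\cdot x_0$, for a one-parameter group $\alpha^t$ of automorphisms of $P$. Thus $f_u$ is the image of a right-invariant field plus a linear field, and that sum is group affine. ∎

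*Proof of Corollary 2.* Here $n\ge2$ by Assumption 3. Let $\pi(\xi)$ be the field induced on the output line. A subspace of $\ker\pi$ that is stable under all $\mathrm{ad}f_u$ annihilates every Lie derivative of $h$. By observability, it is zero.

By Lie's classification of transitive algebras on a line, in a suitable coordinate $\pi(\mathfrak p)$ is spanned by the first one, two or three of $\partial_y$, $y\partial_y$, $y^2\partial_y$.

*Three generators.* The ideal $\ker\pi$ has a simple quotient, so it is stable under derivations and vanishes. Thus $\mathfrak p=\mathfrak{sl}(2,\mathbb R)$. All its derivations are inner, so $f_u=\eta_u+\zeta_u$, where $\eta_u\in\mathfrak p$ and $\zeta_u$ commutes with $\mathfrak p$. If $n=3$, these fields are right- and left-invariant, respectively. This is the second form in the corollary.

If $n=2$, the isotropy algebra $\mathfrak q$ is a line in the two-dimensional stabilizer $\mathfrak b$ of $h(x_0)$. The normalizer of such a line lies in $\mathfrak b$. Since $\zeta_u(x_0)$ is fixed by $\mathfrak q$, it lies in $\mathfrak b/\mathfrak q=\ker dh(x_0)$. By transitivity, $\zeta_u$ is tangent to the fibers of $h$ near $x_0$. Every $f_u$ then preserves $\ker dh$, so all $V_w$ coincide. This contradicts Assumption 3.

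*One or two generators.* Let $\lambda(\xi)$ be the coefficient of $y\partial_y$ in $\pi(\xi)$, and put $T=\ker\lambda$. If $\lambda\ne0$, then $-\lambda$ is the character of a one-dimensional quotient of the $\mathfrak p$-module $[\mathfrak p,\mathfrak p]$. There are finitely many such characters, so connected groups of automorphisms fix each of them. In either case $\lambda\circ\mathrm{ad}f_u=0$.

The span of the fields $[\xi,\eta]+\lambda(\xi)\eta$, for $\xi\in\mathfrak p$ and $\eta\in T$, is therefore stable under all $\mathrm{ad}f_u$. It lies in $\ker\pi$, so it is zero. In particular, $T$ is abelian and every subspace of $T$ is an ideal.

If $T$ is transitive, choose coordinates in which it consists of translations. The $f_u$ and $h$ are affine in these coordinates.

Otherwise $\lambda\ne0$ and $\mathfrak q\subset T$. Then $\mathfrak q$ is an ideal, so it is zero by transitivity. Locally, $M$ is the group with product $(z,\ell)(z',\ell')=(z+\ell z',\ell\ell')$, where $\ell>0$. Modulo inner derivations, its derivations are endomorphisms of $T$. The system is therefore

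$$\dot z=A_uz+g_u+\ell c_u,\qquad\dot\ell=b_u\ell,\qquad y=y_0+Cz+\ell d,$$

which is again affine. Shifting the output coordinate gives the first form. ∎

### H. Proof of Theorem 3

The fields in (9) are analytic and complete, and $h$ is onto $\mathbb R^3$. Put $\boldsymbol\Omega=\boldsymbol\omega-\mathbf b_\omega$ and $\mathbf f=\mathbf a-\mathbf b_a$. Under constant inputs, the output and its first three derivatives are

$$\mathbf p,\qquad\mathbf v,\qquad R\mathbf f+\mathbf g,\qquad R(\boldsymbol\Omega\times\mathbf f).$$

As the input varies, these determine the state smoothly. Thus both assumptions hold.

If the conditions of Theorem 1 held, (12) would show that, for any set of words, the differentials $dh_w$ have constant joint rank on $M$. Take the initial segments of one constant input with $\boldsymbol\omega\ne0$ and $\mathbf a\ne0$. Then, in terms of the initial state,

$$\ddot y(t)-\mathbf g=R\exp(t\boldsymbol\Omega^\times)\mathbf f .$$

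The initial values $\mathbf p$ and $\mathbf v$ always contribute rank $6$.

At a state with $\boldsymbol\Omega\times\mathbf f\ne0$, this uniform circular motion determines $R\boldsymbol\Omega$ and $R\mathbf f$ smoothly. At least one of $\boldsymbol\Omega,\mathbf f$ varies freely with the state, so this pair has rank at least $3+2$. The total rank is at least $11$.

If $\mathbf b_a$ is unknown, there is also a state with $\mathbf f=0$. Only variations of $\mathbf f$ affect $\ddot y$ there, so the total rank is $9$.

If only $\mathbf b_\omega$ is unknown, take a state with $\boldsymbol\Omega=0$. With $\delta R=R\,\delta\boldsymbol\theta^\times$, the variation of $\ddot y$ is $R\big((\delta\boldsymbol\theta+t\,\delta\boldsymbol\Omega)\times\mathbf f\big)$. The total rank is $10$.

In both cases the rank is not constant, which is a contradiction. ∎
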